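# The Value of Continuous Approximations in Bayesian Optimisation: Optimal Regret for Every Fidelity Kernel and Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity methods optimise an expensive function with the help of cheap approximations, which often form a continuum. For this setting, Kandasamy et al. (2017) bound the simple regret after capital $\Lambda$ by $\tilde O(\Lambda^{-1/2})$, with a prefactor that improves when the approximations are accurate. That bound leaves open how much a given family of approximations is worth. We answer this question for smooth domain kernels. When the maximiser is interior to the $d$ dimensional domain, the optimal regret is of order $V(\Lambda)\Lambda^{-2/d}$, where $V$ is the value of a cost-weighted design problem for a single derivative. Our upper and lower bounds match up to constants that do not depend on the fidelity space, the fidelity kernel or the cost function. For squared exponential and Matérn domain kernels we give a formula for $V$. It yields the sharp dependence on the fidelity bandwidth, quantifies the loss from discretising the fidelities, and shows when the multi-fidelity advantage lasts.

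## 1 Introduction

In *bandit optimisation* one searches for the maximum of a function $f:\mathcal X\to\mathbb R$ through a sequence of noisy and expensive evaluations. *Multi-fidelity* methods reduce the expense by also evaluating approximations to $f$. For example, the validation accuracy of a classifier can be approximated by training on $N$ points for $T$ iterations, at a cost such as $N^2T$. The pairs $(N,T)$ form a continuous *fidelity space* $\mathcal Z$.

Kandasamy et al. (2017) model this with a Gaussian process (GP) $g$ on $\mathcal Z\times\mathcal X$, where $f=g(z_\bullet,\cdot)$. Their main theorem says that the algorithm BOCA, with enough capital for $n$ evaluations of $f$, has simple regret

$$
S\;\lesssim\;\sqrt{\Psi_n(\mathcal X_\rho)/n}+\sqrt{\Psi_{n^\alpha}(\mathcal X)/n^{2-\alpha}} \tag{1}
$$

up to logarithmic factors. Here $\alpha\in(0,1)$, $\Psi$ is the maximum information gain, and $\mathcal X_\rho$ is a set of near-optimal points which shrinks as $g$ becomes smoother across $\mathcal Z$. The costs of the approximations do not appear in (1), and no lower bound accompanies it. The authors also leave open the best division of capital among fidelities, general fidelity spaces, and finite dimensional fidelity kernels.

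With costs fixed and positive, approximations cannot change the exponent of the optimal regret in $n$. Their value lies in the prefactor, so identifying it requires bounds whose constants do not depend on the approximations. Our **main contributions** are:

1. An algorithm and a matching lower bound for arbitrary fidelity spaces, kernels and costs, with constants independent of all three. The regret is always $O(n^{-1/2-2/d})$, a polynomial improvement on (1).
2. For squared exponential (SE) and Matérn domain kernels, a formula for the optimal regret in terms of one scalar function of the fidelity space.
3. Closed forms in the standard examples. Take the cost $N^2T$ with relative overhead $\lambda_0$, an SE fidelity kernel of bandwidth $h\ge1$ and a Matérn-$\nu$ domain kernel. For $n\ge h^4$, the approximations multiply the optimal regret by $\Theta(\lambda_0^{1-1/\nu}+h^{-4/\nu})$.

### Related Work

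The closest work is that of Kandasamy et al. (2017), whose model and regret we adopt. For finitely many fidelities, information-gain bounds are given by Kandasamy et al. (2016), Song et al. (2019) and Lu et al. (2026). With one fidelity, Scarlett (2018) and Iwazaki (2025) sharpen the analysis of Srinivas et al. (2010) to cumulative regret $\tilde O(\sqrt n)$, which gives simple regret $\tilde O(n^{-1/2})$. Like them, we use the quadratic shape of a sample path at its maximum (de Freitas et al., 2012).

Multi-fidelity lower bounds are known when each fidelity obeys a bound on its bias (Fiegel et al., 2020; de Montbrun and Gerchinovitz, 2023; Poiani et al., 2024). Those models do not let an algorithm cancel the biases of several fidelities against each other. Under a GP prior this cancellation determines the answer.

Several ingredients come from elsewhere. Designing queries to reduce the posterior variance of a gradient is due to Müller et al. (2021). Wu et al. (2023) bound local convergence by a single-fidelity analogue of our $V$, and Tang and Paulson (2024) give a cost-aware acquisition rule. Locating a maximum by high-order differences or in stages goes back to Fabian (1967), Polyak and Tsybakov (1990) and Belitser et al. (2012). The exponent $1-1/\nu$ below is the one familiar from that literature. Astete-Morales et al. (2016) observed that the best query can converge faster than a recommendation.

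Our design criterion follows Elfving (1952). The designs combine multilevel allocation (Giles, 2008; Haji-Ali et al., 2016) with Richardson extrapolation, which Oates et al. (2024) study for GPs. What we add is a two-sided characterisation of global regret that is uniform over the approximations, together with its evaluation.

## 2 Preliminaries

### 2.1 Some Background Material

**Gaussian processes:** Given noisy evaluations of a GP, its derivatives remain Gaussian. The posterior variance of a derivative is the least mean squared error of a linear estimator of it.

**Radial kernels:** We write the domain kernel as $\phi_{\mathcal X}(\|x\|)=\int_{\mathbb R^d}e^{\mathrm i\langle\omega,x\rangle}s(\|\omega\|)\,d\omega$, with $\phi_{\mathcal X}(0)=1$. The marginal density of $\omega_1$ is denoted by $s_1$.

**Assumption 1.** The function $s$ is continuous and positive on $[0,\infty)$. For some $\epsilon_0>0$, $u^{d+4+\epsilon_0}s(u)$ is nonincreasing for all large $u$.

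This holds for the SE kernel $e^{-\|x\|^2/2\ell^2}$ and for Matérn kernels with $\nu>2$, the two families named by Kandasamy et al. (2017). It is stronger than their tail condition on first derivatives. By the theorems of Kolmogorov and Fernique, it gives $C^2$ sample paths with $\mathbb E\|f\|_{C^2(\mathcal X)}<\infty$.

### 2.2 Problem Set Up

**Approximations:** Let $\mathcal X=[0,1]^d$. A *fidelity structure* consists of:

- a separable metric space $\mathcal Z$ with a target fidelity $z_\bullet$;
- a continuous positive semidefinite kernel with $\phi_{\mathcal Z}(z,z)\le\phi_{\mathcal Z}(z_\bullet,z_\bullet)=1$;
- a measurable cost $\lambda$ with $\inf\lambda>0$ and $\lambda(z_\bullet)=1$.

The values $1$ only fix units. The kernel need not be radial, and $\inf\lambda$ may be arbitrarily small.

**Assumptions:** The function $g$ is a centred GP with covariance $\phi_{\mathcal Z}(z,z')\phi_{\mathcal X}(\|x-x'\|)$, and Assumption 1 holds. A query $(z,x)\in\mathcal Z\times\mathcal X$ costs $\lambda(z)$ and returns $g(z,x)$ plus independent $\mathcal N(0,\eta^2)$ noise, with $\eta>0$. The kernels, costs and $\eta$ are known. In the analysis we regard $g$ as defined on $\mathcal Z\times\mathbb R^d$.

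**Multi-fidelity simple regret:** Let $x_\star$ maximise $f=g(z_\bullet,\cdot)$ over $\mathcal X$, and let $f_\star=f(x_\star)$. As in Kandasamy et al. (2017),

$$
S(\Lambda)=\min\{f_\star-f(x_t):\ z_t=z_\bullet,\ \text{query } t \text{ is completed within capital }\Lambda\},
$$

with $\min\emptyset=\infty$. An algorithm need not know which of its queries was best. We therefore also study $R(\Lambda)=f_\star-f(\hat x)$, the regret of a point $\hat x$ recommended after capital $\Lambda$.

Let $d_\star$ be the number of coordinates of $x_\star$ in $(0,1)$. We set $\Lambda^{-2/d_\star}=0$ when $d_\star=0$.

**Constants:** Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $d,\phi_{\mathcal X},\eta$ and the failure probability $\delta$. They do not depend on $\Lambda$ or on the fidelity structure.

## 3 BOEG: Bayesian Optimisation with Extrapolated Gradients

A *derivative rule* $w$ is a finite list of weights $w_i\in\mathbb R$, fidelities $z_i$ and offsets $t_i\in\mathbb R$. Its bias $B$ and price $P$ are given by

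$$
B(w)^2=\mathbb E\Big(\partial_1f(0)-\sum_iw_i\,g(z_i,t_ie_1)\Big)^2,\qquad P(w)=\sum_i|w_i|\sqrt{\lambda(z_i)}.
$$

If capital $b$ is divided optimally among the points of the rule, the noise contributes variance $\eta^2P(w)^2/b$, ignoring rounding. This suggests the definition

$$
V_r(b)=\inf_{w:\ \max_i|t_i|\le r}\Big\{B(w)^2+\frac{P(w)^2}{b}\Big\},\qquad V=V_1. \tag{2}
$$

Lemma 9 provides a list of queries $\mathcal D(r,b)$ in $\mathcal Z\times[-r,r]$. It costs at most $b$ and reduces the posterior variance of the derivative to $O(V_r(b))$.

Below, $\nabla_I$ and $\nabla_I^2$ are the gradient and Hessian in the coordinates $I$.

**Algorithm 1 (BOEG).** Run the following epoch for $n=2,4,8,\dots$

1. **Survey.** Query $z_\bullet$ at $n$ independent uniform points. Let $\hat f$ be the posterior mean of $f$ given only the survey queries of all epochs so far. Let $x^0$ be its lexicographically first maximiser, and put
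$$I=\{i:0<x^0_i<1\},\quad F=\{x\in\mathcal X:x_i=x_i^0\text{ for }i\notin I\},\quad H=\nabla_I^2\hat f(x^0).$$
If $I=\emptyset$ or $H$ is singular, query $(z_\bullet,x^0)$, set $\hat x=x^0$ and end the epoch.

2. **Localise.** Let $r$ be the largest power of $1/2$ such that $[x_i^0-2r,x_i^0+2r]\subset[0,1]$ for $i\in I$, and $\|\mathrm{Id}-H^{-1}\nabla_I^2\hat f\|\le1/4$ on $Q=\{x\in F:\|x-x^0\|_\infty\le r\}$.

3. **Refine.** Let $J\ge1$ be the least integer with $2^{-J}\le\sqrt{V(n)}$. For $j=1,\dots,J$, run $\mathcal D(r,2^{j-J-1}n/d)$ along each axis $i\in I$, centred at $x^{j-1}$. With $G_j$ the posterior mean of $\nabla_If(x^{j-1})$ given all data, let $x^j$ be the Euclidean projection of $x^{j-1}-H^{-1}G_j$ onto $Q$. Finally set $\hat x=x^J$.

4. **Sweep.** For each $l\ge1$ with $2l^2\le n$, let $m_l=\lfloor(n/(2l^2))^{1/|I|}\rfloor$. Divide the box $\{x\in F:\|x-\hat x\|_\infty\le2^l\sqrt{V(n)}\}$ into a regular grid with $m_l$ cells per side. Query $z_\bullet$ at every cell centre.

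Steps 1, 3 and 4 each cost at most $n$, so epoch $n$ ends within total capital $6n$. At capital $\Lambda\ge12$ we recommend the point $\hat x$ of the epoch with $\Lambda/12<n\le\Lambda/6$. The algorithm needs neither $\Lambda$ nor $\delta$ to choose its queries.

### 3.1 Fidelity Selection Criterion

The rules in (2) select signed combinations of fidelities. Let $\varphi(z)=\phi_{\mathcal Z}(z,\cdot)$ be the feature map into the reproducing kernel Hilbert space (RKHS) $\mathcal H_{\mathcal Z}$. A *fidelity rule* $\mu$ is a finite list of weights $\mu_i$ and fidelities $z_i$. Its gap and price are

$$
\xi(\mu)=\Big\|\varphi(z_\bullet)-\sum_i\mu_i\varphi(z_i)\Big\|,\qquad P(\mu)=\sum_i|\mu_i|\sqrt{\lambda(z_i)}.
$$

For a radial kernel, the smallest gap of a rule using one fidelity $z$ is $\sqrt{1-\phi_{\mathcal Z}(z,z_\bullet)^2}$. This is the information gap used by BOCA. Rules with several fidelities can have a far smaller gap at a similar price. We record the trade-off in the *fidelity profile*

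$$
v(b)=\inf_\mu\{\xi(\mu)^2+P(\mu)^2/b\},\qquad v(0)=1.
$$

For SE and Matérn kernels, a near-optimal derivative rule uses a separate fidelity rule at each spatial scale of $f$. Coarse scales have large amplitude and call for a small gap. Fine scales have small amplitude and call for a low price.

### 3.2 Theoretical Results

We begin with a simplified statement. The formal version is Theorem 7 in Appendix B.

**Theorem 1 (Informal, optimal regret).** *For every fidelity structure and every $\Lambda\ge\Lambda_0$, with high probability BOEG satisfies*

$$
S(\Lambda)\le C\,V(\Lambda)\,\Lambda^{-2/d_\star},\qquad R(\Lambda)\le C\,V(\Lambda)\,\mathbf 1\{d_\star\ge1\}.
$$

*With high probability, every algorithm satisfies the reverse inequalities with $c$ in place of $C$. None of $c,C,\Lambda_0$ depends on the fidelity structure.*

A central difference at $z_\bullet$ gives $V(\Lambda)\le C\Lambda^{-1/2}$. Hence $S(\Lambda)\le C\Lambda^{-1/2-2/d}$, whereas the right side of (1) is at least of order $\Lambda^{-1/2}$. The bound (1) holds for all large $\Lambda$ simultaneously. Ours does too, after multiplication by $(\log\log\Lambda)^2$.

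The next theorem separates the roles of the domain and the fidelities.

**Theorem 2 (Value of the approximations).** *Let $a_k=2^{-\nu k}$ if $\phi_{\mathcal X}$ is Matérn with $\nu>2$, and $a_k=2^{-k2^k}$ if it is SE. For every fidelity structure and every $\Lambda>0$,*

$$
V(\Lambda)\;\asymp\;\inf\Big\{\sum_{k\ge0}4^ka_k^2\;v(a_k^2b_k)\ :\ b_k\ge0,\ \sum_kb_k\le\Lambda\Big\}. \tag{3}
$$

Up to constants, the fidelity space, its kernel and its costs therefore affect the optimal regret only through $v$. In (3), $b_k$ is the capital spent on spatial scale $2^{-k}$, and the rule defining $v(a_k^2b_k)$ says how to divide it among fidelities.

**Extensions:** Theorem 1 also holds for a finite sum of product kernels with total variance at most $1$, provided each domain factor satisfies Assumption 1. The product form enters its proof only in Lemma 8, where the same random line serves every summand. The constants then depend on the domain factors and on the law of $f$.

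## 4 Examples

In this section $\phi_{\mathcal X}$ is SE or Matérn with $\nu>2$. The proofs are in Appendix C. Without approximations, (3) gives $V\asymp V_0$, where

$$
V_0(b)=(1+b)^{-1+1/\nu}\quad\text{(Matérn)},\qquad V_0(b)=\frac1{1+b}\Big(\frac{\log(16+b)}{\log\log(16+b)}\Big)^2\quad\text{(SE)}.
$$

### 4.1 SE Fidelity Kernels with Polynomial Costs

Let $\mathcal Z=[0,1]^p$ and $z_\bullet=(1,\dots,1)$. Let $\phi_{\mathcal Z}$ be SE with bandwidth $h\ge1$, and take

$$
\lambda(z)=\lambda_0+(1-\lambda_0)z_1^{\gamma_1}\cdots z_p^{\gamma_p},\qquad 0<\lambda_0\le1,\quad\gamma_i>0.
$$

After normalisation, all the synthetic costs of Kandasamy et al. (2017) have this form. Put $K=\sum_i\lceil\gamma_i/2\rceil$. For a multi-index $\alpha$, put $\pi_\alpha=\lambda_0^{(1-2\min_i\alpha_i/\gamma_i)_+}$.

**Corollary 3.** *With constants that may also depend on $\gamma$, but not on $h$, $\lambda_0$ or $\Lambda$,*

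$$
V(\Lambda)\asymp\max_{|\alpha|\le K}\ h^{-2|\alpha|}\,V_0\big(\Lambda h^{-2|\alpha|}/\pi_\alpha\big).
$$

*If $\mathcal Z$ is replaced by $z_\bullet$ and any $m$ other points, then $V(\Lambda)\ge c_m h^{-2m}V_0(\Lambda h^{-2m})$, where $c_m$ does not depend on those points.*

For a Matérn domain kernel, $\Lambda\ge h^{2K}$ and sufficiently small $\lambda_0$, the optimal regret is thus multiplied by $\Theta(h^{-2K/\nu})$. This exponent jumps each time a cost exponent $\gamma_i$ passes an even integer. Any algorithm confined to $m<K$ fixed approximations loses a factor of order at least $h^{2(K-m)/\nu}$.

For the cost $N^2T$ we have $\gamma=(2,1)$, and

$$
V(\Lambda)\asymp V_0(\Lambda/\lambda_0)+h^{-4}V_0(\Lambda/h^4).
$$

With a Matérn domain kernel, an interior maximiser and $\Lambda\ge\max(\Lambda_0,h^4)$, the optimal $S(\Lambda)$ is therefore of order

$$
\big(\lambda_0^{1-1/\nu}+h^{-4/\nu}\big)\,\Lambda^{-1+1/\nu-2/d}.
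$$

### 4.2 The Long Run and Finite Dimensional Kernels

The function $bv(b)$ is positive, nondecreasing and at most $1$. Let $\Gamma\in(0,1]$ be its limit as $b\to\infty$.

**Corollary 4.** *Let $\phi_{\mathcal X}$ be SE. For every fidelity structure,*

$$
c\,\Gamma\le\liminf_{\Lambda\to\infty}\frac{V(\Lambda)}{V_0(\Lambda)}\le\limsup_{\Lambda\to\infty}\frac{V(\Lambda)}{V_0(\Lambda)}\le C\,\Gamma.
$$

*(a) If $\mathcal Z$ is compact, $\lambda$ is continuous and $\mathcal H_{\mathcal Z}$ is dense in $C(\mathcal Z)$, then $\Gamma=1$.*

*(b) If $\mathcal H_{\mathcal Z}$ is finite dimensional, then $\Gamma=\inf\{P(\mu)^2:\xi(\mu)=0\}$.*

Part (a) covers SE and Matérn fidelity kernels on $[0,1]^p$. With an SE domain kernel, their long-run benefit is bounded by a constant, however large the bandwidth and however cheap the approximations. The prefactor in (1) does not reveal this.

Part (b) confirms the suggestion of Kandasamy et al. (2017) that finite dimensional kernels can do better. For $\phi_{\mathcal Z}(z,z')=(1+zz')/2$ on $[0,1]$, we have $\varphi(1)=2\varphi(1/2)-\varphi(0)$. Hence $\Gamma\le(\sqrt{\lambda(0)}+2\sqrt{\lambda(1/2)})^2$, which can be arbitrarily small.

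## 5 Conclusion

We determined the optimal simple regret with continuous approximations, uniformly over fidelity spaces, kernels and costs. It is governed by the cost of estimating one derivative, and is attained by extrapolating across fidelities.

Our results have limits. The dependence of the constants on $d$ and $\delta$ is not explicit. We count only the cost of queries and have not tested BOEG empirically. Unknown kernels and domain kernels rougher than Assumption 1 allows are not covered.

# Appendix

## A Some Ancillary Material

### A.1 Review of Standard Results

**Lemma 5.**

1. *(GP conditioning.) Suppose an algorithm stops after a bounded number of adaptive queries. Given its history, $g$ is Gaussian, with the posterior computed as if the queries had been fixed. The posterior variance of $\partial_uf(x)$ is the minimum over $w$ of*
$$\mathbb E\Big(\partial_uf(x)-\sum_tw_tg(z_t,x_t)\Big)^2+\eta^2\sum_tw_t^2,$$
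*where $\mathbb E$ is under the prior with all locations held fixed.*
2. *(Kim and Pollard, 1990, Lemma 2.6.) A continuous GP on a compact metric space, with $\operatorname{Var}(f(x)-f(y))>0$ for $x\ne y$, almost surely has a unique maximiser.*
3. *(Chatterji, 1968.) If $Y$ is an integrable random element of a separable Banach space and $\mathcal F_n\uparrow\mathcal F_\infty$, then $\mathbb E[Y|\mathcal F_n]\to\mathbb E[Y|\mathcal F_\infty]$ in norm, almost surely.*
4. *(Bernstein's inequality.) A polynomial $p$ of degree at most $m$ satisfies $|p'(0)|\le m\max_{[-1,1]}|p|$.*
5. *(Steinwart et al., 2006.) The functions $(t/\ell)^je^{-t^2/2\ell^2}/\sqrt{j!}$, $j\ge0$, are orthonormal in the RKHS of the SE kernel with bandwidth $\ell$ on $\mathbb R$.*

### A.2 Some Technical Results

The next lemma is of a standard type (cf. Adler and Taylor, 2007, Chapter 11). We give a proof which needs only $C^2$ paths and includes the boundary. Let $I_\star$ be the set of coordinates of $x_\star$ in $(0,1)$.

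**Lemma 6.** *Almost surely $x_\star$ is unique, $\nabla^2_{I_\star}f(x_\star)$ is negative definite, and $\partial_if(x_\star)\ne0$ for $i\notin I_\star$. Moreover, there is almost surely a finite $M$ such that*

$$
\|\nabla^2f(x)\|\le M\quad\text{and}\quad f_\star-f(x)\ge\|x-x_\star\|^2/M\qquad\text{for all }x\in\mathcal X. \tag{4}
$$

**Proof:** Uniqueness follows from Lemma 5(2).

Fix a relatively open face $F$ of $\mathcal X$ with free coordinates $I$, where $|I|=k$. Fix $I'\supset I$. Let $A_\epsilon$ be the $k$ dimensional volume of $\{x\in F:\|\nabla_{I'}f(x)\|\le\epsilon\}$, using counting measure if $k=0$.

The law of $\nabla f(x)$ is a fixed nondegenerate Gaussian, so $\mathbb EA_\epsilon\le C\epsilon^{|I'|}$. By Fatou's lemma, $\liminf_{\epsilon\to0}\epsilon^{-|I'|}A_\epsilon<\infty$ almost surely.

Suppose $\nabla_{I'}f$ vanishes at $x_0\in F$, and let $T$ be its Jacobian along $F$ there. Substituting $x=x_0+\epsilon y$ and applying Fatou's lemma again gives

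$$
\liminf_{\epsilon\to0}\epsilon^{-k}A_\epsilon\ge\operatorname{vol}_k\{y:\|Ty\|<1\}.
$$

The right side is positive, which rules out $|I'|=k+1$. It is infinite if $I'=I$ and $T$ is singular, which rules out that case too. There are finitely many faces, so the claims about derivatives follow.

Write $x-x_\star=y+y'$, where $y$ is the part in the coordinates $I_\star$. By optimality, the linear term of $f(x)-f_\star$ is at most $-c'\|y'\|$ for a random $c'>0$. After decreasing $c'$, the remainder is at most

$$
-c'\|y\|^2+O(\|y'\|\,\|x-x_\star\|)+o(\|x-x_\star\|^2).
$$

This gives quadratic growth near $x_\star$. Uniqueness and compactness extend it to $\mathcal X$. The Hessian is bounded by continuity. ∎

## B Analysis

We first state the formal version of Theorem 1.

**Theorem 7.** *Let Assumption 1 hold and let $\delta\in(0,1)$. There are $c,C,\Lambda_0>0$, depending only on $(d,\phi_{\mathcal X},\eta,\delta)$, such that the following hold for every fidelity structure.*

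*(a) For each $\Lambda\ge\Lambda_0$, with probability at least $1-\delta$, BOEG satisfies*

$$
S(\Lambda)\le CV(\Lambda)\Lambda^{-2/d_\star},\qquad R(\Lambda)\le CV(\Lambda)\mathbf 1\{d_\star\ge1\}.
$$

*(b) With probability at least $1-\delta$, these bounds hold for all $\Lambda\ge\Lambda_0$ simultaneously, with $C(\log\log\Lambda)^2$ in place of $C$.*

*(c) For each $\Lambda\ge1$ and each algorithm, which may be randomised and may know $\Lambda$, with probability at least $1-\delta$,*

$$
S(\Lambda)\ge cV(\Lambda)\Lambda^{-2/d_\star},\qquad R(\Lambda)\ge cV(\Lambda)\mathbf 1\{d_\star\ge1\}.
$$

Section B.1 fixes notation and Section B.2 gives the lemmas. Sections B.3 and B.4 prove Theorems 7 and 2.

### B.1 Set Up & Notation

Let $\mathcal H$ be the RKHS of $\phi_{\mathcal X}(|t-t'|)$ on $\mathbb R$. Write $\delta_t$ and $\partial$ for the elements of $\mathcal H$ representing $\psi\mapsto\psi(t)$ and $\psi\mapsto\psi'(0)$. Then

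$$
B(w)=\Big\|\varphi(z_\bullet)\otimes\partial-\sum_iw_i\,\varphi(z_i)\otimes\delta_{t_i}\Big\|_{\mathcal H_{\mathcal Z}\otimes\mathcal H}. \tag{5}
$$

The map $\delta_t\mapsto e^{\mathrm i\omega t}$, $\partial\mapsto\mathrm i\omega$ extends to an isometry of $\mathcal H$ into $L^2(s_1)$. We denote it by a hat.

Every rule satisfies $\|\partial\|\le B(w)+P(w)/\sqrt{\inf\lambda}$, so $V_r(b)>0$. Directly from (2),

$$
V(b)\le V(b')\le(b/b')\,V(b)\qquad(0<b'\le b). \tag{6}
$$

The central difference at $z_\bullet$ with step $t$ has $P=1/t$ and

$$
B^2=\int\big(\omega-t^{-1}\sin\omega t\big)^2s_1(\omega)\,d\omega\le t^2\int\omega^4s_1(\omega)\,d\omega.
$$

Taking $t=b^{-1/4}$ shows that $V(b)\le Cb^{-1/2}$ for $b\ge1$.

### B.2 Some Technical Lemmas

The first lemma shows that, for estimating a derivative, a short segment is as useful as the whole domain up to a constant. Its random projection resembles the turning bands method of Matheron (1973).

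**Lemma 8.** *For $r\in(0,1]$ there is a constant $C_r$, depending only on $r,d,\phi_{\mathcal X}$, with the following property. For every $x$, unit vector $u$, $b>0$ and finite list $(w_i,z_i,x_i)$ with $\|x_i-x\|\le\sqrt d$,*

$$
V_r(b)\le C_r\Big[\mathbb E\Big(\partial_uf(x)-\sum_iw_ig(z_i,x_i)\Big)^2+\frac1b\Big(\sum_i|w_i|\sqrt{\lambda(z_i)}\Big)^2\Big].
$$

*In particular, $V_r\le C_rV$.*

**Proof:** By stationarity and isotropy, take $x=0$ and $u=e_1$. In the complexification of $\mathcal H_{\mathcal Z}$, put

$$
E(\omega)=\mathrm i\omega_1\varphi(z_\bullet)-\sum_iw_ie^{\mathrm i\langle\omega,x_i\rangle}\varphi(z_i).
$$

The mean squared error in the statement equals $\int\|E(\omega)\|^2s(\|\omega\|)\,d\omega$.

Let $\epsilon=r/(2d)$. Draw $\theta',\tau'$ independently and uniformly from $[-1,1]^{d-1}$, and put $\theta=\epsilon(1,\theta')$ and $\tau=(0,\tau')$. Define a derivative rule $w'$ with the same fidelities by

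$$
w_i'=\epsilon^{-1}w_i\cos\langle\tau,x_i\rangle,\qquad t_i=\langle\theta,x_i\rangle.
$$

Then $|t_i|\le\epsilon d\le r$, and the price grows by a factor of at most $1/\epsilon$.

The weights $w_i'$ are the real parts of $\epsilon^{-1}w_ie^{\mathrm i\langle\tau,x_i\rangle}$. As $g$ is real, taking real parts cannot increase the mean squared error. Therefore

$$
B(w')^2\le\epsilon^{-2}\int\|E(\tau+t\theta)\|^2s_1(t)\,dt.
$$

The average of the right side over $(\theta,\tau)$ is $\epsilon^{-2}\int\|E\|^2\varrho$, where $\varrho$ is the density of $\tau+T\theta$ for an independent $T\sim s_1$. It suffices to show that $\varrho(\omega)\le C_r's(\|\omega\|)$, since some $(\theta,\tau)$ does at least as well as the average.

Given $\omega_1=\epsilon T$, the other coordinates are independent. Each has density at most $1/\max(1,|\omega_1|)$ and modulus at most $1+|\omega_1|$. Thus

$$
\varrho(\omega)\le\epsilon^{-1}s_1(\omega_1/\epsilon)\,\max(1,|\omega_1|)^{1-d}\;\mathbf 1\{\|\omega\|\le2\sqrt d\max(1,|\omega_1|)\}.
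$$

Choose $u_0\ge1$ such that $t^ds(t)$ is nonincreasing for $t\ge u_0$. For such $t$,

$$
s_1(t)\le t^ds(t)\int_{\mathbb R^{d-1}}(t^2+\|y\|^2)^{-d/2}dy\le Ct^{d-1}s(t).
$$

If $|\omega_1|\ge u_0$ and $\varrho(\omega)>0$, then $u_0\le\|\omega\|\le|\omega_1|/\epsilon$. Hence

$$
\varrho(\omega)\le C\epsilon^{-d}s(|\omega_1|/\epsilon)\le C\epsilon^{-d}s(\|\omega\|).
$$

The part of the support with $|\omega_1|<u_0$ is bounded, so $s$ is bounded below there. Also $\varrho$ is bounded, because $s(t)\le C(1+t)^{-d}$ makes $s_1$ bounded. This proves the claim. ∎

The next lemma turns a rule into whole queries, by a sampling argument in the style of Maurey. It applies even when $b$ is less than the cost of some points of the rule.

**Lemma 9.** *For $r\in(0,1]$ and $b>0$, there is a deterministic list $\mathcal D(r,b)$ of queries $(z,te_1)$ with $|t|\le r$ and total cost at most $b$. After these queries, the posterior variance of $\partial_1f(0)$ is at most $8(1+\eta^2)V_r(b)$.*

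**Proof:** Choose a rule with nonzero weights and $B^2+P^2/b\le2V_r(b)$. If it is empty, make no queries.

Otherwise, query its $i$th point $N_i$ times, where the $N_i$ are independent Poisson variables with means $m_i=b|w_i|/(2P\sqrt{\lambda(z_i)})$. The expected cost is $b/2$.

Estimate the derivative by $\sum_i(w_i/m_i)\sum_{l\le N_i}y_{il}$, where $y_{il}$ are the observations. Write $g_i=g(z_i,t_ie_1)$. Given $g$, the estimator has mean $\sum_iw_ig_i$ and variance $\sum_iw_i^2(g_i^2+\eta^2)/m_i$. Since $\mathbb Eg_i^2\le1$, its mean squared error is at most

$$
A=B^2+2(1+\eta^2)P^2/b.
$$

Let $A(N)$ be the mean squared error given the counts. The variable $2\,\mathrm{cost}(N)/b+A(N)/A$ has mean at most $2$. Some value of $N$ therefore has cost at most $b$ and $A(N)\le2A$. Lemma 5(1) completes the proof. ∎

Let $\mathcal G_M$ be the event that (4) holds with constant $M$ and that, in every epoch with $n\ge M$:

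- $I=I_\star$ and $x_\star\in F$;
- if $d_\star\ge1$, then $\|H^{-1}\|\le M$, $r\ge1/M$, $x_\star\in Q$, and $\|\mathrm{Id}-H^{-1}\nabla_I^2f\|\le1/2$ on $Q$.

**Lemma 10.** *The probability $\mathbb P(\mathcal G_M)$ does not depend on the fidelity structure, and it tends to $1$ as $M\to\infty$.*

**Proof:** The event is determined by $f$ and the survey data, whose joint law depends only on $d,\phi_{\mathcal X},\eta$.

By the strong law of large numbers, the survey data determine the integral of $f$ over every rational box, and hence determine $f$. Lemma 5(3) then gives $\hat f\to f$ in $C^2(\mathcal X)$ almost surely. By uniqueness of the maximiser, $x^0\to x_\star$.

For $i\in I_\star$, eventually $x_i^0\in(0,1)$. For $i\notin I_\star$, Lemma 6 gives $\partial_i\hat f(x^0)\ne0$ eventually. Then $x_i^0\in\{0,1\}$, and it eventually equals the $i$th coordinate of $x_\star$. This proves the first condition.

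If $d_\star\ge1$, then $H$ converges to the invertible matrix $\nabla^2_{I_\star}f(x_\star)$. By continuity of $\nabla^2f$, some fixed dyadic radius meets both tests in step 2 for all large $n$. So $r$ is bounded below, and eventually $x_\star\in Q$. Convergence in $C^2$ turns the bound $1/4$ for $\hat f$ into the bound $1/2$ for $f$.

The events $\mathcal G_M$ thus increase to an event of probability one. ∎

### B.3 Proof of Theorem 7

**Upper bounds.** Fix $M\ge2$ with $\mathbb P(\mathcal G_M)\ge1-\delta/2$, and consider an epoch $n\ge M$. On $\mathcal G_M\cap\{d_\star=0\}$, the algorithm queries and recommends $x_\star$ itself. It remains to treat $\mathcal G_M\cap\{d_\star\ge1\}$.

Let $\zeta_j=G_j-\nabla_If(x^{j-1})$ if step 3 is reached with $r\ge1/M$, and let $\zeta_j=0$ otherwise. Which case applies is known before step 3 begins. By Lemma 5(1), given the history at the end of iteration $j$, the vector $\zeta_j$ is centred Gaussian. By Lemmas 8 and 9 and (6), each coordinate has conditional variance at most

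$$
8(1+\eta^2)\,V_{1/M}(2^{j-J-1}n/d)\le C\,2^{J-j}V(n).
$$

Put $Z=\sum_{j\le J}2^{j-J}\|\zeta_j\|$. Gaussian moment bounds and Minkowski's inequality give, for $q\ge2$,

$$
(\mathbb EZ^q)^{1/q}\le C\sqrt{qV(n)}\sum_{j\le J}2^{(j-J)/2}\le C\sqrt{qV(n)}. \tag{7}
$$

This calculation does not condition on $\mathcal G_M$.

On $\mathcal G_M$, the map $x\mapsto x-H^{-1}\nabla_If(x)$ fixes $x_\star$ and is $1/2$-Lipschitz on the convex set $Q$. Projection onto $Q$ is nonexpansive and also fixes $x_\star$. Hence

$$
\|x^j-x_\star\|\le\tfrac12\|x^{j-1}-x_\star\|+M\|\zeta_j\|,
$$

and so $\|\hat x-x_\star\|\le2^{-J}\sqrt d+MZ$. By (7) and Markov's inequality, there is a constant $C_1\ge2$ such that

$$
\|\hat x-x_\star\|\le C_1\sqrt{qV(n)} \tag{8}
$$

holds on $\mathcal G_M$ outside an event of probability $e^{-q}$.

Since $\nabla_If(x_\star)=0$, every $x\in F$ satisfies $f_\star-f(x)\le M\|x-x_\star\|^2/2$. Thus (8) gives

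$$
f_\star-f(\hat x)\le CqV(n). \tag{9}
$$

Let $l=\lceil\log_2(C_1\sqrt q)\rceil$ and suppose $2l^2\le n$. By (8), the $l$th box of the sweep contains $x_\star$. Also $m_l\ge n^{1/d_\star}/(4l^2)$. Some query $x\in F$ at $z_\bullet$ lies within $\sqrt d\,2^l\sqrt{V(n)}/m_l$ of $x_\star$, and so

$$
f_\star-f(x)\le Cq\,l^4\,V(n)\,n^{-2/d_\star}\le Cq^2\,V(n)\,n^{-2/d_\star}. \tag{10}
$$

Now take the epoch with $\Lambda/12<n\le\Lambda/6$. It is complete at capital $\Lambda$, and $V(n)\le12V(\Lambda)$ by (6).

For (a), use (9) and (10) with $q=2+\log(1/\delta)$. For (b), use $q_n=2+\log(1/\delta)+2\log\log_2n$ in epoch $n$, so that $\sum_ne^{-q_n}\le\delta/2$. In both cases the conditions $n\ge M$ and $2l^2\le n$ hold once $\Lambda$ exceeds a constant $\Lambda_0$.

**Lower bound.** Stop the algorithm just before its spending would exceed $\Lambda$. Let $\mathcal F$ be its history, including its internal randomness. For any weights on the realised queries, Cauchy–Schwarz gives

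$$
\Big(\sum_t|w_t|\sqrt{\lambda(z_t)}\Big)^2\le\Lambda\sum_tw_t^2.
$$

Lemma 5(1) and Lemma 8 with $r=1$ therefore imply

$$
\operatorname{Cov}(\nabla f(x)\mid\mathcal F)\succeq c\,V(\Lambda)\,\mathrm{Id}\qquad\text{for every }x\in\mathcal X. \tag{11}
$$

Fix $M$ such that (4) holds with probability at least $1-\delta/2$. For a fixed $N$, let $x_1,\dots,x_N$ be any $\mathcal F$-measurable points of $\mathcal X$. Consider the event that (4) holds, $d_\star\ge1$, and

$$
\min_{t\le N}\,\big(f_\star-f(x_t)\big)\le\epsilon\,V(\Lambda)\,N^{-2/d_\star}. \tag{12}
$$

On this event, let $F$ be the smallest closed face containing $x_\star$, with free coordinates $I$ and dimension $k=d_\star$. Let $t$ attain the minimum in (12), and let $x_t^F$ be the projection of $x_t$ onto $F$. By (4),

$$
\|\nabla_If(x_t^F)\|\le M\|x_t^F-x_\star\|\le M\|x_t-x_\star\|\le M^{3/2}\sqrt{\epsilon V(\Lambda)}\,N^{-1/k}.
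$$

For each fixed pair $(F,t)$, the point $x_t^F$ is $\mathcal F$-measurable. By (11), the conditional density of $\nabla_If(x_t^F)$ is at most $(cV(\Lambda))^{-k/2}$. So $\|\nabla_If(x_t^F)\|$ is this small with probability at most $(C\sqrt\epsilon)^k/N$.

Summing over $t$ and over at most $3^d$ faces, the event has probability at most $3^dC\sqrt\epsilon$ for small $\epsilon$. Choose $\epsilon$ to make this at most $\delta/4$.

Apply this twice. First take $N=1$ and the recommended point. Then take $N=\lfloor\Lambda\rfloor$ and the queries at $z_\bullet$, padding the list with arbitrary points if necessary. A union bound proves (c). ∎

### B.4 Proof of Theorem 2

A *difference formula* is a finite linear combination of the $\delta_t$ with $|t|\le1$. Its *mass* is the sum of the absolute values of its coefficients. The following lemma is proved in Section B.4.1.

**Lemma 11.** *For the kernels of Theorem 2, there are difference formulas $\Delta_k$ and functions $\psi_k\in\mathcal H$, $k\ge0$, with these properties.*

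*(a) $\Delta_k$ has mass at most $C2^k$, $\sum_k\Delta_k=\partial$ in $\mathcal H$, and*

$$
|\langle\Delta_k,\Delta_l\rangle|\le C\,2^{-|k-l|}(2^ka_k)(2^la_l).
$$

*(b) $\psi_k'(0)=2^k$, $\sum_k|\psi_k(t)|\le C$ for $|t|\le1$, and*

$$
\sum_ka_k^2\langle\chi,\psi_k\rangle^2\le C\|\chi\|^2\qquad\text{for all }\chi\in\mathcal H.
$$

Let $U(\Lambda)$ be the right side of (3). Insert the definition of $v$ and minimise over $(b_k)$ by Cauchy–Schwarz. This gives

$$
U(\Lambda)=\inf_{(\mu_k)}\Big\{\sum_k4^ka_k^2\,\xi(\mu_k)^2+\frac1\Lambda\Big(\sum_k2^kP(\mu_k)\Big)^2\Big\}, \tag{13}
$$

where the infimum is over sequences of fidelity rules. Since $\sum_k4^ka_k^2<\infty$, it is unchanged if all but finitely many $\mu_k$ must be empty. Write $\varepsilon_k=\varphi(z_\bullet)-\sum_i\mu_{k,i}\varphi(z_{k,i})$, so that $\|\varepsilon_k\|=\xi(\mu_k)$.

**The bound $V\le CU$.** Given finitely many nonempty rules, form the derivative rule $w=\sum_k\mu_k\otimes\Delta_k$. It pairs each fidelity of $\mu_k$ with each offset of $\Delta_k$ and multiplies their weights. Its price is at most $C\sum_k2^kP(\mu_k)$.

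By (5), Lemma 11(a) and the inequality $2xy\le x^2+y^2$,

$$
B(w)^2=\Big\|\sum_k\varepsilon_k\otimes\Delta_k\Big\|^2\le\sum_{k,l}\xi(\mu_k)\xi(\mu_l)\,|\langle\Delta_k,\Delta_l\rangle|\le C\sum_k4^ka_k^2\,\xi(\mu_k)^2.
$$

Comparing (2) with (13) gives $V\le CU$.

**The bound $U\le CV$.** Given a derivative rule $w$ with $|t_i|\le1$, let $\mu_k$ put weight $2^{-k}w_i\psi_k(t_i)$ on $z_i$. Then

$$
\sum_k2^kP(\mu_k)=\sum_i|w_i|\sqrt{\lambda(z_i)}\sum_k|\psi_k(t_i)|\le CP(w).
$$

Pairing the second factor of the tensor in (5) with $\psi_k$ gives exactly $2^k\varepsilon_k$. Expand the first factor in an orthonormal basis of $\mathcal H_{\mathcal Z}$, and apply Lemma 11(b) to each coordinate. This yields

$$
\sum_k4^ka_k^2\,\xi(\mu_k)^2\le CB(w)^2.
$$

Hence $U\le CV$. ∎

#### B.4.1 Proof of Lemma 11

For each kernel we construct difference formulas $D_k\to\partial$ of mass at most $C2^k$, and set $\Delta_0=D_0$ and $\Delta_k=D_k-D_{k-1}$. Our functions $\psi_k$ will satisfy

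$$
|\psi_k(t)|\le C\min\{2^k|t|,\,(2^k|t|)^{-1}\}\qquad(|t|\le1), \tag{14}
$$

which implies $\sum_k|\psi_k(t)|\le C$.

**Matérn kernel, part (a).** Here $s_1(\omega)\asymp(1+|\omega|)^{-2\nu-1}$. Fix an integer $m>2\nu$. By Lagrange interpolation, there is a formula $D=\sum_ic_i\delta_{t_i}$ which returns $p'(0)$ for every polynomial $p$ of degree below $m$. Let $D_k=2^k\sum_ic_i\delta_{2^{-k}t_i}$.

Taylor's theorem gives $|\hat D_k(\omega)-\mathrm i\omega|\le C2^k|2^{-k}\omega|^m$. Also $|\hat D_k(\omega)|\le C\min(2^k,|\omega|)$. Dominated convergence shows that $D_k\to\partial$.

We have $|\hat\Delta_k|\le C2^k$ for all $k$, and $|\hat\Delta_l(\omega)|\le C2^l\min(1,|2^{-l}\omega|^m)$ for $l\ge1$. So for $k\le l$ and $l\ge1$,

$$
|\langle\Delta_k,\Delta_l\rangle|\le C2^{k+l}\int\min(1,|2^{-l}\omega|^m)\,|\omega|^{-2\nu-1}d\omega\le C2^{k+l-2\nu l}.
$$

The right side equals $C2^{-\nu(l-k)}(2^ka_k)(2^la_l)$. The case $k=l=0$ is immediate.

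**Matérn kernel, part (b).** Put

$$
\psi(t)=\frac23\int_1^2\sin(\omega t)\,d\omega=\frac{2(\cos t-\cos2t)}{3t},\qquad\psi_k(t)=\psi(2^kt).
$$

Then $\psi_k'(0)=2^k$, and (14) holds. We can write $\psi_k(t)=\int e^{\mathrm i\omega t}A_k(\omega)\,d\omega$, where $|A_k|=2^{-k}/3$ on $2^k<|\omega|<2^{k+1}$ and $A_k=0$ elsewhere.

These supports are disjoint, so the $\psi_k$ are orthogonal in $\mathcal H$. Moreover $\|\psi_k\|^2=\int|A_k|^2/s_1\le Ca_k^{-2}$. Bessel's inequality gives (b).

**SE kernel, part (a).** Let $m=2^{k+3}$. Consider the polynomials of degree at most $m$ with the maximum norm on $[-1,1]$. The dual unit ball of this finite dimensional space is the convex hull of the signed point evaluations. By Lemma 5(4), some formula $D_k$ of mass at most $m$ therefore returns $p'(0)$ on this space.

Taylor's theorem gives $|\hat D_k(\omega)-\mathrm i\omega|\le m|\omega|^{m+1}/(m+1)!$. As $s_1$ is the $\mathcal N(0,\ell^{-2})$ density,

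$$
\|D_k-\partial\|\le\frac{m(\sqrt2/\ell)^{m+1}}{\sqrt{(m+1)!}}\le Cm^{-m/4}\le Ca_{k+1}.
$$

Thus $D_k\to\partial$ and $\|\Delta_k\|\le Ca_k$. Cauchy–Schwarz gives the bound on inner products.

**SE kernel, part (b).** Now let $m=\max(1,2^{k-1}-1)$, which is odd and at least $2^k/4$. The Chebyshev polynomial $T_m(t)=\pm\sin(m\arcsin t)$ satisfies $|T_m(t)|\le\min(1,m|t|)$ on $[-1,1]$, and $|T_m'(0)|=m$. Hence

$$
\psi_k(t)=\frac{2^k}{m^2}\,\frac{T_m(t)^2}{t}\,e^{-t^2/2\ell^2}
$$

satisfies (14) and $\psi_k'(0)=2^k$.

By the three-term recurrence, the absolute values of the coefficients of $T_m$ sum to at most $3^m$. Lemma 5(5) gives

$$
\|\psi_k\|\le4\cdot9^m\max(1,\ell)^{2m}\sqrt{(2m)!}\le(Cm)^m.
$$

For $k\ge1$ we have $m\le2^{k-1}$, so $a_k\|\psi_k\|\le(C2^{-k})^{2^{k-1}}$. These numbers are square summable, and (b) follows by Cauchy–Schwarz. ∎

## C Addendum to Examples

### C.1 Evaluating the Formula

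Write $U[v]$ for the right side of (3), viewed as a functional of the profile. It is monotone and positively homogeneous in $v$.

**Lemma 12.** *Suppose $v(b)=\max_{j\le m}\min(A_j,\pi_j/b)$, with all $A_j,\pi_j>0$. Then, with constants that also depend on $m$,*

$$
U[v](\Lambda)\asymp\max_jA_jV_0(A_j\Lambda/\pi_j).
$$

**Proof:** First let $v_0(b)=\min(1,1/b)$. The $k$th term of (3) is then $4^k\min(a_k^2,1/b_k)$. Since $a_0=1$ and $a_{k+1}\le a_k/4$, we have $U[v_0](\Lambda)\asymp1$ for $\Lambda\le1$.

For $\Lambda>1$, let $k_0$ be the largest index with $a_{k_0}^2\ge1/\Lambda$. The term $k=k_0$ is at least $4^{k_0}/\Lambda$. Conversely, take $b_k=2^{k-k_0-1}\Lambda$ for $k\le k_0$ and $b_k=0$ afterwards. The sum is then at most $C4^{k_0}/\Lambda$.

We have $2^{k_0}\asymp\Lambda^{1/(2\nu)}$ for Matérn kernels, and $2^{k_0}\asymp\log(16+\Lambda)/\log\log(16+\Lambda)$ for the SE kernel. Hence $U[v_0]\asymp V_0$.

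For $v_j(b)=\min(A_j,\pi_j/b)$, rescaling the $b_k$ gives $U[v_j](\Lambda)=A_jU[v_0](A_j\Lambda/\pi_j)$. Finally,

$$
\max_jU[v_j]\le U[v]\le m\sum_jU[v_j].
$$

The upper bound follows by averaging $m$ near-optimal allocations and using $v_j(b/m)\le mv_j(b)$. ∎

Without approximations $v(b)=1/(1+b)\asymp v_0(b)$, so $V\asymp V_0$, as claimed in Section 4.

### C.2 Proof of Corollary 3

Constants here may depend on $\gamma$. By Theorem 2 and Lemma 12, the first claim follows from

$$
v(b)\asymp W(b):=\max_{|\alpha|\le K}\min\big(h^{-2|\alpha|},\pi_\alpha/b\big). \tag{15}
$$

Let $G(z)=e^{-\|z\|^2/2h^2}$, which lies in $[e^{-p/2},1]$. The fidelity kernel has the expansion

$$
\phi_{\mathcal Z}(z,z')=G(z)G(z')\sum_\beta\frac{z^\beta z'^\beta}{h^{2|\beta|}\beta!}.
$$

Reparametrise rules by $\tilde\mu_i=\mu_iG(z_i)/G(z_\bullet)$, and write $\tilde\mu(u)=\sum_i\tilde\mu_iu(z_i)$ for a function $u$. Then

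$$
P(\tilde\mu)\asymp P(\mu),\qquad\xi(\mu)^2\asymp\sum_\beta\frac{(1-\tilde\mu(z^\beta))^2}{h^{2|\beta|}\beta!}. \tag{16}
$$

We will also use $\max(\lambda_0,z^\gamma)\le\lambda(z)\le\lambda_0+z^\gamma$.

**Lower bound in (15).** Fix $|\alpha|\le K$ and let $\vartheta=\min(1,2\min_i\alpha_i/\gamma_i)$. Then

$$
z^{2\alpha}\le(z^\gamma)^\vartheta\le\lambda(z)^\vartheta\le\lambda(z)/\pi_\alpha.
$$

Hence $|\tilde\mu(z^\alpha)|\le P(\tilde\mu)/\sqrt{\pi_\alpha}$. If $|\tilde\mu(z^\alpha)|\ge1/2$, this gives $P(\mu)^2\ge c\pi_\alpha$. Otherwise (16) gives $\xi(\mu)^2\ge ch^{-2|\alpha|}$. So $v\ge cW$.

**Upper bound in (15).** For $0\le j\le K$, let $\rho_j$ be the signed measure on $\{0,1/K,\dots,1\}$ with $\rho_j(t^l)=\mathbf 1\{l=j\}$ for $0\le l\le K$.

Given $|\alpha|\le K$, let $i$ minimise $\alpha_i/\gamma_i$. Put $\epsilon=\lambda_0^{1/\gamma_i}$ if $2\alpha_i<\gamma_i$, and $\epsilon=1$ otherwise. Let $E_\alpha$ be the product measure $\rho_{\alpha_1}\otimes\dots\otimes\rho_{\alpha_p}$, with the $i$th coordinate of every node multiplied by $\epsilon$ and every weight multiplied by $\epsilon^{-\alpha_i}$. Then

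$$
E_\alpha(z^\beta)=\epsilon^{\beta_i-\alpha_i}\prod_l\rho_{\alpha_l}(t^{\beta_l}).
$$

This equals $\mathbf 1\{\beta=\alpha\}$ when $|\beta|\le K$. It is bounded in modulus by $C$ for every $\beta$, because it vanishes when $\beta_i<\alpha_i$.

If $2\alpha_i<\gamma_i$, every node costs at most $2\lambda_0$, so $P(E_\alpha)^2\le C\lambda_0\epsilon^{-2\alpha_i}=C\pi_\alpha$. Otherwise $\pi_\alpha=1$ and the same bound holds.

Let $\tilde\mu$ be the sum of the $E_\alpha$ over those $|\alpha|\le K$ with $\pi_\alpha/b\le h^{-2|\alpha|}$. Then $P(\mu)^2/b\le CW(b)$. Each omitted index with $|\alpha|\le K$ has $h^{-2|\alpha|}\le W(b)$. So (16) gives $\xi(\mu)^2\le CW(b)+Ch^{-2K}$.

The rule with weight one at $z_\bullet$ gives $v(b)\le1/b$. Taking the better of the two rules,

$$
v(b)\le CW(b)+C\min(h^{-2K},1/b)\le CW(b).
$$

The last step uses the index $\alpha_i=\lceil\gamma_i/2\rceil$, for which $|\alpha|=K$ and $\pi_\alpha=1$. This proves (15).

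**Finitely many approximations.** For each of the $m$ points $z'$ that has a coordinate $z_l'\le1/2$, choose one such $l$ and form the factor $(z_l-z_l')/(1-z_l')$. Let $u(z)$ be the product of these factors.

Then $u(z_\bullet)=1$ and $|u|\le1$ on $[0,1]^p$. The degree of $u$ is at most $m$, and the absolute values of its coefficients sum to at most $3^m$. Every available fidelity with $u\ne0$ costs at least $2^{-\sum_i\gamma_i}$.

Any rule on the available fidelities therefore has $|\tilde\mu(u)|\le CP(\mu)$. By (16), it also has $|1-\tilde\mu(u)|\le C_mh^m\xi(\mu)$. One of the two left sides is at least $1/2$, so $v(b)\ge c_m\min(h^{-2m},1/b)$. Theorem 2 and Lemma 12 finish the proof. ∎

### C.3 Proof of Corollary 4

Choose $b_0$ with $b_0v(b_0)\ge\Gamma/2$, and put $A=v(b_0)>0$. Since $v(b)$ is nonincreasing and $bv(b)$ is nondecreasing,

$$
\min\big(A,\Gamma/(2b)\big)\le v(b)\le\min(1,\Gamma/b).
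$$

Theorem 2 and Lemma 12 give $cAV_0(2A\Lambda/\Gamma)\le V(\Lambda)\le CV_0(\Lambda/\Gamma)$. For the SE kernel, $V_0(t\Lambda)/V_0(\Lambda)\to1/t$ for each fixed $t>0$. This proves the first claim.

For (a), fix $\epsilon\in(0,1)$ and choose $u\in\mathcal H_{\mathcal Z}$ with $|u-\sqrt\lambda|\le\epsilon\sqrt\lambda$ on $\mathcal Z$. Every rule satisfies

$$
1-\epsilon\le u(z_\bullet)\le\|u\|\,\xi(\mu)+(1+\epsilon)P(\mu).
$$

By Cauchy–Schwarz, $(1-\epsilon)^2\le\big(\|u\|^2+(1+\epsilon)^2b\big)v(b)$. Letting $b\to\infty$ and then $\epsilon\to0$ gives $\Gamma=1$.

For (b), let $P_0=\inf\{P(\mu):\xi(\mu)=0\}$. Clearly $\Gamma\le P_0^2$. Choose a basis of $\mathcal H_{\mathcal Z}$ made of vectors $\varphi(z)$. The residual of any rule $\mu$ can be written in this basis at price at most $C'\xi(\mu)$, where $C'$ depends on the fidelity structure.

Adding this correction to $\mu$ gives a rule with zero gap, so $P_0\le P(\mu)+C'\xi(\mu)$. By Cauchy–Schwarz, $P_0^2\le(b+C'^2)v(b)$. Letting $b\to\infty$ gives $P_0^2\le\Gamma$. ∎
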